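# The Optimal Competitive Ratio of the $k$-Secretary Problem to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who may corrupt $k$ items of a randomly ordered stream, and must decide on each item as it passes, faces the $k$-secretary problem. The best competitive ratio has been known to be $1-\Theta(1/\sqrt k)$ since 2005. We determine the leading constant over all online algorithms, including those that use numerical values. As $k\to\infty$ with $k/n$ bounded away from one, the optimal ratio on streams of length $n$ is
$$1-(c_\star+o(1))\sqrt{1/k-1/n}.$$
Here $c_\star$ is the value of a one-dimensional tracking problem for a Brownian bridge, in which item values no longer appear. We prove matching algorithmic and impossibility results, and show that $0.172<c_\star<0.399$. The same tracking problem gives the sharp constant for i.i.d. scores with a known distribution. That constant is at most half the one attained by static thresholds.

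## 1 Introduction

Adversarial attacks on a data stream raise a question that attacks on a stored dataset do not: when should the attacker act? Consider an intruder who intercepts sensor readings and can tamper with only $k$ of them. Mladenovic et al. (2022) observed that, once the attack method is fixed, this intruder must solve a $k$-secretary problem. Two difficulties separate it from an offline attacker.

1. **An unknown cutoff.** The $k$-th largest value has to be estimated from the items seen so far.
2. **A hard budget.** Errors in that estimate lead to overspending or underspending, which must be repaired before the stream ends.

Their algorithm, Virtual+, is designed for small budgets, and its tabulated ratio reaches $0.617$ at $k=600$. For large budgets, Kleinberg (2005) guarantees $1-5/\sqrt k$, which has the right order. This leaves open how much an *optimal* online attacker loses, and even whether that loss, multiplied by $\sqrt k$, converges.

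**Main Contributions.** We prove that it converges and identify the limit.

- We define a tracking problem with value $c_\star$, and show by duality that it accounts for every configuration of values near the offline cutoff (§3.1).
- We give an algorithm, Track, whose loss constant approaches $c_\star$, and prove that no online algorithm does better (Theorem 1).
- We determine the sharp constant for i.i.d. scores with a known distribution (Theorem 2).
- We bound both constants explicitly (Theorem 3).

## 2 Background and Preliminaries

**$k$-Secretary Problem.** An instance consists of $n$ nonnegative values, presented in uniformly random order. A possibly randomized algorithm knows $n$ and $k$. It irrevocably accepts or rejects each item on seeing its value, and accepts at most $k$. Write $\mathrm{ALG}$ for the accepted total and $\mathrm{OPT}$ for the sum of the $k$ largest values. Let $C_{k,n}$ be the supremum of all $C$ for which some algorithm has $\mathbb E\,\mathrm{ALG}\ge C\cdot\mathrm{OPT}$ on every instance. Put $C_k=\inf_n C_{k,n}$.

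**Conventions.** Ties are broken by independent uniform tags, and rank $1$ is best. All limits have $k\to\infty$ and $k/n\le\lambda$ for a fixed $\lambda<1$. We write
$$\sigma=\sqrt{k(1-k/n)},\qquad\text{so that}\qquad \sigma/k=\sqrt{1/k-1/n}.$$

**Kleinberg's Algorithm.** We use the following result of Kleinberg (2005) as a black box. For every budget $b\ge1$ and known stream length, there is an online algorithm whose expected total is at least $1-5/\sqrt b$ times the sum of the $b$ largest values.

## 3 Optimal Online Selection

### 3.1 Secretary Problems as Tracking Problems

Suppose that $k+\theta\sigma$ items exceed some reference value, where $\theta$ is unknown. After centering and scaling, the number of these items seen by time $t\in[0,1]$ looks like $\theta t$ plus a Brownian bridge. An offline algorithm raises the cutoff by $\theta\sigma$ ranks. An online algorithm raises it by an amount that varies over time, and it meets its budget if that amount averages to $\theta\sigma$.

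> **Tracking Problem.** Let $\mu$ be a law on $\mathbb R$ with finite first moment.
>
> - **The observation.** Draw $\theta\sim\mu$ and an independent standard Brownian bridge $B$ on $[0,1]$. Put $Z_t=\theta t+B_t$.
> - **A policy.** Choose a number of rounds $J$ and real actions $a_1,\dots,a_J$. Action $a_j$ is a measurable function of $Z_{1/J},\dots,Z_{(j-1)/J}$ and an independent random seed. Put $\bar a=\frac1J\sum_j a_j$.
> - **Calibration.** The *action law* is the average of the laws of $a_1,\dots,a_J$. A policy is *calibrated* if its action law is $\mu$.
>
> Define
> $$\rho(\mu)=\inf_{\text{calibrated policies}}\mathbb E(\theta-\bar a)^+,\qquad c_\star=\sup_\mu\rho(\mu).$$

To see why values are absent from this definition, we first put them back. Fix $\varepsilon$ with $1/\varepsilon$ an integer at least $3$, and let $L=\varepsilon^{-2}$. The *grid* consists of the points $x_i=-L+i\varepsilon$ for $0\le i\le m$, where $x_m=L$. A *grid policy* plays only these points.

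A *profile* $\psi$ is a convex combination of the functions $y\mapsto(y-x_i)^+$. It is determined by its slopes $0\le u_1\le\dots\le u_m\le1$ on the intervals $[x_{i-1},x_i]$. These slopes will be the values of the items near the cutoff. Define the loss
$$\ell_\psi(a,\theta)=\frac1J\sum_{j=1}^J\psi(a_j)-\psi(\theta)+(\theta-\bar a)^+.$$
The last term is the cost of overspending. Let $[\theta]$ be a grid point nearest to $\theta$, and put $e(\mu)=\mathbb E|\theta-[\theta]|$. For fixed $\mu$, we have $e(\mu)\to0$ as $\varepsilon\to0$.

**Lemma 1.** For every $\mu$,
$$\Big|\rho(\mu)-\max_\psi\ \inf_{\text{grid policies}}\mathbb E\,\ell_\psi(a,\theta)\Big|\le3e(\mu).$$

**Lemma 2.** There are an integer $J$ and a finite list of $J$-round grid policies, depending only on $\varepsilon$, with the following property. For every profile $\psi$, some listed policy satisfies $\mathbb E_\theta\,\ell_\psi(a,\theta)\le c_\star+2\varepsilon$ for every fixed $\theta\in[-L,L]$.

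Both lemmas are proved in §A.

### 3.2 Track for Secretary Problems

The selection routine uses references $g_0\le\dots\le g_m\le g_*$. Items above $g_m$ are *high*, and items between $g_{i-1}$ and $g_i$ form *cell $i$*. Let $s$ be the value of $g_*$, and let $u_i$ be the value of $g_i$ divided by $s$, with $u_i=0$ if $s=0$. The slopes $u_1,\dots,u_m$ define the *profile of the references*.

> **Algorithm 1: Select.** Inputs: $n$, $k$, references, and a $J$-round grid policy.
>
> 1. Divide the stream into $J$ consecutive blocks whose lengths differ by at most one.
> 2. In block $j$, if the policy plays $a_j=x_i$, *nominate* every item above $g_i$.
> 3. Let $H_j$ count the high items in block $j$, and draw $U_j$ uniformly from $[-\frac12,\frac12]$. Give the policy
> $$Y_j=\frac{H_j+U_j-(k-L\sigma)/J}{\sigma}\tag{1}$$
> in place of $Z_{j/J}-Z_{(j-1)/J}$.
> 4. Call the last $\lfloor\varepsilon n\rfloor$ positions the *closing phase*. Before it, accept nominated items while budget remains. During it, run Kleinberg's algorithm with the remaining budget.

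> **Algorithm 2: Track.** Put $n_1=\lfloor\varepsilon n\rfloor$, $k_1=\lfloor\varepsilon k\rfloor$, $n'=n-n_1$, $k'=k-k_1$ and $\sigma'=\sqrt{k'(1-k'/n')}$.
>
> **Sampling phase.** Run Kleinberg's algorithm with budget $k_1$ on the first $n_1$ items. Among these items, let $g_i$ have rank $r_i=\lfloor k_1-x_i\sigma'\varepsilon/(1-\varepsilon)\rfloor$, and let $g_*$ have rank $\lfloor k_1-k^{3/4}\rfloor$.
>
> **Selection phase.** Run Select on the other $n'$ items with budget $k'$. Use the policy that Lemma 2 supplies for the profile of the references.

**Theorem 1.** As $k\to\infty$ with $k/n\le\lambda<1$,
$$C_{k,n}=1-(c_\star+o(1))\sqrt{\frac1k-\frac1n}.$$
In particular, $\sqrt k\,(1-C_k)\to c_\star$. Track attains the constant $c_\star+O_\lambda(\sqrt\varepsilon)$.

The impossibility result is proved in §B, and Track is analyzed in §C.

**Connection to Prior Work.** Babaioff et al. (2007), Albers and Ladewig (2021), and Mladenovic et al. (2022) analyze particular rules with one sampling threshold. Buchbinder et al. (2014) and Chan et al. (2015) characterize the best *comparison-based* rules by linear programming. Chan et al. also show that numerical values help when $k=2$, so those programs do not determine $C_k$. Qiao and Zhang (2025) obtain Kleinberg's order of convergence with logarithmic memory. The recent solutions of the matroid secretary problem (Singla, 2026; Abdi et al., 2026) give constant ratios for all matroids and do not address this limit. To our knowledge, the limit in Theorem 1 was not previously known to exist.

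Several ingredients have precedents. Instances with few items of intermediate value appear in the regret lower bounds of Arlotto and Gurvich (2019). Eliminating the adversary's values by duality is related to the type-coverage method of Jiang et al. (2023). Replacing a discrete observation by its Gaussian limit follows Le Cam (1986). The potential in §E is of the kind used for two-expert prediction (Cover, 1965), combined with dual prices as in Agrawal and Devanur (2015).

**Open Questions.** We have no closed form for $c_\star$, and we do not quantify the $o(1)$ term. Our results therefore do not settle the question of Mladenovic et al. about the best single-threshold rule for a fixed small $k$.

## 4 Stochastic Secretary Problem

An attacker with a surrogate model sees scores $V_i$ instead of true values $v_i$. Suppose that $V_i=\mathbb E[v_i\mid V_1,\dots,V_n]$, and that the arrival order is independent of scores and values. Any selection based on the scores then has the same expected total score and expected total value. Theorem 1 therefore gives the optimal guarantee against an offline attacker with the same information. It is sharp because noiseless scores are a special case.

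The attacker may also know the distribution of the scores. Let $P_{k,n}$ be the optimal worst-case value of $\mathbb E\,\mathrm{ALG}/\mathbb E\,\mathrm{OPT}$ when scores are i.i.d. from a known nonnegative law with finite positive mean. This is the $k$-unit i.i.d. prophet problem.

**Theorem 2.** As $k\to\infty$ with $k/n\le\lambda<1$,
$$P_{k,n}=1-\big(\rho(N(0,1))+o(1)\big)\sqrt{\frac1k-\frac1n}.$$

The proof is in §D. Jiang et al. (2023) characterize this ratio at finite $k$ by a semi-infinite linear program.

## 5 Explicit Bounds

**Theorem 3.** Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then
$$0.172<\frac12\Big(1-\frac{\Phi(-1)}{\varphi(1)}\Big)\le c_\star\le\frac1{\sqrt{2\pi}},\qquad 0.097<\rho(N(0,1))\le\frac1{2\sqrt{2\pi}}.$$

The proof is in §E. For comparison, the tight guarantee of a static threshold with known distributions is $1-e^{-k}k^k/k!=1-(1+o(1))/\sqrt{2\pi k}$ (Yan, 2011; Arnosti and Ma, 2023). For i.i.d. scores, adapting the threshold thus removes at least half of that loss asymptotically.

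## 6 Conclusion

At large budgets, the cost of selecting online is governed by one unknown number: the rank of a reference value near the offline cutoff. A policy whose cutoffs have the same law as that number loses value only by missing its budget. Minimizing this miss gives the exact leading loss, both for arbitrary values in random order and for known i.i.d. scores. Evaluating $c_\star$ precisely is the natural next step.

## A Duality and Gaussian Approximation

We use three classical results.

- **Minimax** (Sion, 1958). For a function on two convex sets that is continuous and affine in each argument, infimum and supremum commute if one set is compact. Policies form a convex family: refine two policies to a common number of rounds and let the seed choose between them.
- **Submartingale coupling** (Strassen, 1965). Suppose integrable laws $\nu,\nu'$ satisfy $\int(y-x)^+d\nu\le\int(y-x)^+d\nu'$ for all real $x$. Then there are $Y\sim\nu$ and $Y'\sim\nu'$ with $\mathbb E[Y'\mid Y]\ge Y$.
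- **Sampling without replacement** (Hoeffding, 1963). Fix a set $I$ of items and a set $P$ of positions. Except with probability $2e^{-2\ln^2k}$,
$$\Big|\#\{\text{items of }I\text{ arriving in }P\}-|I||P|/n\Big|\le\sqrt{|I|}\,\ln k.\tag{2}$$

We also record some properties of the loss for actions in $[-L,L]$. It is $1$-Lipschitz in $\theta$ and $(1/J)$-Lipschitz in each action. It is nonnegative by Jensen's inequality, since the slopes of $\psi$ lie in $[0,1]$. It vanishes when all actions equal the projection of $\theta$ onto $[-L,L]$. Hence $0\le\ell_\psi\le2L$.

Finally, real actions can be rounded independently and without bias to neighboring grid points. This preserves each $\mathbb E\psi(a_j)$ and increases the expected loss by at most $\varepsilon/\sqrt J$.

**Proof of Lemma 1.** Let $\mu'$ be the law of $[\theta]$. Let $\rho'$ be the infimum of $\mathbb E([\theta]-\bar a)^+$ over policies with action law $\mu'$, where the observation is still driven by $\theta$.

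Replacing each action $a_j$ by $[a_j]$ turns action law $\mu$ into $\mu'$. Conversely, replacing an action $x$ by a fresh draw from $\mu$ conditioned on rounding to $x$ turns $\mu'$ into $\mu$. Thus $|\rho(\mu)-\rho'|\le2e(\mu)$. Since the loss is $1$-Lipschitz in $\theta$, it suffices to prove
$$\rho'=\max_\psi\inf_a\mathbb E\,\ell_\psi(a,[\theta]).\tag{3}$$

A grid policy with action law $\nu$ satisfies
$$\mathbb E\,\ell_\psi(a,[\theta])=\mathbb E([\theta]-\bar a)^++\int\psi\,d(\nu-\mu').\tag{4}$$
Taking $\nu=\mu'$ shows that the right side of (3) is at most $\rho'$. By minimax, that side equals
$$\inf_a\big\{\mathbb E([\theta]-\bar a)^++\Delta\big\},\qquad \Delta=\max_i\int(y-x_i)^+\,d(\nu-\mu').$$

Fix a grid policy. Since $0\le\Delta\le\int(y+L)\,d\nu$, some $h\in[-L,L]$ has $\int(y-h)^+d\nu=\Delta$. Let $\nu_h$ be the law of $\min(y,h)$ for $y\sim\nu$. The function $x\mapsto\int(y-x)^+d(\nu-\mu')$ is linear between grid points and constant on each side of the grid, so it is at most $\Delta$ everywhere. Consequently, for all real $x$,
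$$\int(y-x)^+d\nu_h=\Big(\int(y-x)^+d\nu-\Delta\Big)^+\le\int(y-x)^+d\mu'.$$
Strassen's theorem gives a kernel that carries $\nu_h$ to $\mu'$ and whose mean at $y$ is at least $y$.

Split round $j$ into $N$ rounds, and in them play independent draws from this kernel at $\min(a_j,h)$. The new policy has action law $\mu'$. Truncating at $h$ lowers the average action by $\Delta$ in expectation, and the sampling error has expected absolute value at most $L/\sqrt N$. Therefore
$$\rho'\le\mathbb E([\theta]-\bar a)^++\Delta+L/\sqrt N.$$
Letting $N\to\infty$ proves (3). ∎

**Proof of Lemma 2.** A policy observes a nondegenerate Gaussian vector whose mean is linear in $\theta$. Its risk $\mathbb E_\theta\,\ell_\psi(a,\theta)$ is therefore continuous in $\theta$. Laws on $[-L,L]$ form a weakly compact convex set, and each has $e(\mu)\le\varepsilon/2$. By minimax and Lemma 1,
$$\inf_a\max_{|\theta|\le L}\mathbb E_\theta\,\ell_\psi(a,\theta)\le c_\star+3\varepsilon/2.$$
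Take a finite $\varepsilon/8$-net of profiles in the supremum norm. For each member, choose a policy within $\varepsilon/4$ of the infimum. Replacing a profile by a nearest member changes the loss by at most $\varepsilon/4$. Refine the chosen policies to a common $J$. ∎

**Lemma 3.** Fix $\varepsilon$ and $J$. Suppose there are $H=k+(\theta_k-L)\sigma$ high items, where $\theta_k\to\theta$. Then $(Y_1,\dots,Y_{J-1})$, defined by (1), converges in total variation to the first $J-1$ increments of $Z_t=\theta t+B_t$.

**Proof.** Let $n_j$ be the length of block $j$. The counts $H_j$ are distributed as independent $\mathrm{Bin}(n_j,H/n)$ variables conditioned to sum to $H$. These binomials have mean $H/J+O(1)$ and variance $(1+o(1))\sigma^2/J\to\infty$. By the de Moivre–Laplace local limit theorem, the density of $(Y_1,\dots,Y_{J-1})$ converges pointwise to
$$\frac1{\varphi(0)}\prod_{j=1}^J\sqrt J\,\varphi\big(\sqrt J\,(y_j-\theta/J)\big),\qquad y_J:=\theta-\sum_{j<J}y_j.$$
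This is the density of the stated increments. Scheffé's lemma completes the proof. ∎

By a subsequence argument, the total variation distance to the Gaussian law with parameter $\theta_k$ tends to zero uniformly over $|\theta_k|\le L$.

## B Proof of Theorem 1: No Algorithm Does Better

Fix $\mu$ and $\varepsilon$. Let $\psi$ attain the maximum in Lemma 1, with slopes $u_i$. Build a random instance as follows.

- There are $H=k+(\theta_k-L)\sigma$ high items, each of value $1$.
- Independently, each other item belongs to cell $i$ with probability $\varepsilon\sigma/(n-k)$, for $1\le i\le m$, and then has value $u_i$.
- All remaining items have value $0$.

The cell probabilities sum to $o(1)$. We reveal each item's type on arrival, which can only help the algorithm.

**Lemma 4.** If $\theta_k$ converges in distribution to $\mu$, then uniformly over online algorithms,
$$\mathbb E[\mathrm{OPT}-\mathrm{ALG}]\ge\sigma\big(\rho(\mu)-3e(\mu)-o(1)\big).$$

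**Proof.** Use a coupling in which $\theta_k\to\theta\sim\mu$ almost surely. Fix any $J$ and divide the stream into blocks as in Select. Let $N_{ij}$ count the items of cell $i$ in block $j$, and put
$$D=\sum_{i,j}|N_{ij}-\varepsilon\sigma/J|.$$
With probability tending to one, each block has $(1+o(1))(n-k)/J$ items that are not high. Given these counts, each $N_{ij}$ is binomial. Hence $D/\sigma\to0$ in probability.

**Step 1: From selections to actions.** Suppose each cell had exactly $\varepsilon\sigma$ items. The best fractional selection of $k$ items would then have value $H+\sigma(\psi(L)-\psi(\theta_k))$. This holds for $|\theta_k|>L$ as well, since $\psi$ has slope $0$ to the left of the grid and slope $1$ to its right. All values are at most one, so
$$\mathrm{OPT}\ge H+\sigma(\psi(L)-\psi(\theta_k))-D.$$

Suppose the algorithm accepts $A_j$ cell items in block $j$, and put $b_j=\max\{-L,\,L-JA_j/\sigma\}$. At best these are the most valuable cell items of the block. Summing over blocks, the accepted cell items are worth at most
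$$\sigma\Big(\psi(L)-\frac1J\sum_j\psi(b_j)\Big)+D.$$
They use at least $\sigma(L-\bar b)$ of the budget. The number of accepted high items is therefore at most
$$\min\{H,\;k-\sigma(L-\bar b)\}=H-\sigma(\theta_k-\bar b)^+.$$
Combining these bounds with $\mathrm{OPT}\ge\mathrm{ALG}$ and $\ell_\psi\le2L$ gives
$$\frac{\mathrm{OPT}-\mathrm{ALG}}\sigma\ge\ell_\psi(b,\theta_k)-\min\{2L,\,2D/\sigma\}.\tag{5}$$
The last term has expectation $o(1)$.

**Step 2: From actions to a policy.** Given $H_1,\dots,H_j$, the first $j$ blocks can be generated without knowing $\theta_k$. Place the high items uniformly within each block, and draw the other types independently.

A tracking policy can therefore simulate the algorithm. After seeing the $j$-th increment of $Z$, it takes for $H_j$ the feasible integer nearest to
$$(k-L\sigma)/J+\sigma\,(Z_{j/J}-Z_{(j-1)/J}).$$
It generates block $j$, continues the algorithm on that block, and plays an unbiased rounding of $b_j$ in round $j+1$. In round $1$ it plays $-L$.

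Conditionally on $\theta$ and the sequence $(\theta_k)$, Lemma 3 shows that the simulated and true laws of $(b_1,\dots,b_{J-1})$ are within $o(1)$ in total variation. This bound does not depend on the algorithm. Replacing $b_J$ by $-L$ costs at most $2L/J$, and rounding costs at most $\varepsilon/\sqrt J$. By bounded convergence and the choice of $\psi$,
$$\mathbb E\,\ell_\psi(b,\theta_k)\ge\rho(\mu)-3e(\mu)-2L/J-\varepsilon/\sqrt J-o(1).$$
Substitute this into (5). Since $J$ was arbitrary, the lemma follows. ∎

Now draw $\theta\sim\mu$, and let $H$ be the integer in $[0,n]$ nearest to $k+(\theta-L)\sigma$. Then $\theta_k\to\theta$. These instances have $\mathrm{OPT}\le k$, so a $C$-competitive algorithm loses at most $(1-C)k$ in expectation. Lemma 4 yields
$$\liminf\frac k\sigma(1-C_{k,n})\ge\rho(\mu)-3e(\mu).$$
Letting $\varepsilon\to0$ and taking the supremum over $\mu$ shows that this limit inferior is at least $c_\star$.

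## C Proof of Theorem 1: Competitive Ratio of Track

Throughout this section $\varepsilon$ and $J$ are fixed, and asymptotic estimates are uniform over instances.

### C.1 The Selection Routine

Consider an input to Select with $H$ high items, and define $\theta$ by $H=k+(\theta-L)\sigma$. Call a high item a *reserve item* if it lies below $g_*$. The references are *accurate* if:

1. $|\theta|\le\ln^2k$;
2. every cell has size within $k^{1/3}$ of $\varepsilon\sigma$;
3. there are at least $k^{2/3}$ reserve items.

For the given policy and the profile $\psi$ of the references, put
$$R(\theta)=\begin{cases}\mathbb E_\theta\,\ell_\psi(a,\theta),&|\theta|\le L,\\ 2|\theta|,&|\theta|>L.\end{cases}$$

**Lemma 5.** For accurate references and large $k$, Select satisfies
$$\mathrm{OPT}-\mathbb E\,\mathrm{ALG}\le s\sigma\big(R(\theta)+\varepsilon+o(1)\big)+11\sqrt{\varepsilon/k}\;\mathrm{OPT}.$$

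**Proof.** Let $\mathcal E$ be the event that (2) holds whenever $I$ is a cell, the set of high items or the set of reserve items, and $P$ is a block or the closing phase. It fails with probability $o(1/k)$. Let $W$ be the total value of the high items.

**Step 1: The nominated set.** For the analysis, continue nominating through the closing phase. On $\mathcal E$, each block contains $\varepsilon\sigma/J+o(\sigma)$ items of each cell. The number of nominated items is thus
$$H+\sigma(L-\bar a)+o(\sigma)=k+\sigma(\theta-\bar a)+o(\sigma).\tag{6}$$
Values in cell $i$ lie in $[su_{i-1},su_i]$, and $\sum_i(u_i-u_{i-1})\le1$. So the nominated items are worth at least
$$W+s\sigma\Big(\psi(L)-\frac1J\sum_j\psi(a_j)-\varepsilon-o(1)\Big).\tag{7}$$
On the other hand,
$$\mathrm{OPT}\le W+s\sigma\big(\psi(L)-\psi(\theta)+(|\theta|-L)^++o(1)\big).\tag{8}$$
For $\theta\ge L$, this follows from $\mathrm{OPT}\le W$. For $\theta<L$, the optimum takes all high items and the best $(L-\theta)\sigma$ others. Bound their values by $su_i$ in cell $i$, and by $s$ below the cells.

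**Step 2: Restoring feasibility.** By (6), nominations exceed $k$ by at most $O(\sqrt k\ln^2k)$. On $\mathcal E$, the closing phase contains at least $\varepsilon k^{2/3}/2$ reserve items. All of them are nominated, and each is worth at most $s$. Delete enough of them to remove the excess, and call the resulting set $S$.

Then $|S|\le k$, and $S$ contains every item nominated before the closing phase. In particular, the algorithm has enough budget to accept all those items. By (6)–(8),
$$\mathrm{OPT}-\mathrm{value}(S)\le s\sigma\big(\ell_\psi(a,\theta)+(|\theta|-L)^++\varepsilon+o(1)\big).\tag{9}$$
If $|\theta|\le L$, Lemma 3 gives $\mathbb E\,\ell_\psi(a,\theta)\le R(\theta)+o(1)$. Otherwise $\ell_\psi+|\theta|-L\le2|\theta|$. The loss is nonnegative, so restricting its expectation to $\mathcal E$ preserves these bounds.

**Step 3: The closing phase.** Let $b$ be the remaining budget, and let $M$ be the largest value of a set of at most $b$ closing items. On $\mathcal E$, we have $b=(\varepsilon+o(1))k$, and $M$ is at least the value of the closing items in $S$.

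Given the preceding history, the closing items are in uniform order. Kleinberg's algorithm therefore falls short of $M$ by at most $\min\{1,5/\sqrt b\}\,M$ in conditional expectation.

The top $k$ items contribute at most $\varepsilon\,\mathrm{OPT}$ to the closing phase in expectation, and every other item is worth at most $\mathrm{OPT}/k$. Hence $\mathbb E[M;\mathcal E]\le(2\varepsilon+o(1))\mathrm{OPT}$. The expected shortfall is thus at most $(10+o(1))\sqrt{\varepsilon/k}\,\mathrm{OPT}$. Failure of $\mathcal E$ costs $o(1/k)\,\mathrm{OPT}$. Adding these terms to the expectation of (9) proves the lemma. ∎

### C.2 The Sampling Phase

Scale the instance so that $\mathrm{OPT}=k$. An item of rank $r$ then has value at most $k/\min(r,k)$. Let $\mathcal E_0$ be the event that (2) holds for the sample positions and every interval of ranks in $[1,\min(n,2k)]$. It fails with probability $o(1/k)$.

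**The references are accurate.** On $\mathcal E_0$, a sample item of sample rank $r=\varepsilon k+o(k)$ has overall rank $r/\varepsilon+O(\sqrt k\ln k)$. Thus every $g_i$ has overall rank $k+O(\sqrt k\ln k)$, and $g_*$ has overall rank $k-(1+o(1))k^{3/4}/\varepsilon$. This gives $s\le1+o(1)$. It also gives conditions 1 and 3 for the remaining stream, whose parameters are $(n',k',\sigma')$.

The rank interval between $g_{i-1}$ and $g_i$ has length $O(\sqrt k\ln k)$ and contains $q=\varepsilon^2\sigma'/(1-\varepsilon)+O(1)$ sample items. By (2), its number of nonsample items is
$$q(1-\varepsilon)/\varepsilon+O(k^{1/4}\ln^{3/2}k)=\varepsilon\sigma'+o(k^{1/3}).$$
This is condition 2.

**Large $|\theta|$ is rare.** The number $H$ of nonsample items above the sample item of rank $r_m$ is beta-binomial, with
$$\mathbb EH=\frac{n'r_m}{n_1+1}=k'-L\sigma'+O(1),$$
$$\operatorname{Var}H=\frac{n'r_m(n_1+1-r_m)(n+1)}{(n_1+1)^2(n_1+2)}\le\frac k\varepsilon.$$
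So $\theta=L+(H-k')/\sigma'$ satisfies $\mathbb E\theta^2=O_\lambda(1/\varepsilon)$ for large $k$. Therefore
$$\mathbb E\big[2|\theta|;\,|\theta|>L\big]\le2\,\mathbb E\theta^2/L=O_\lambda(\varepsilon).$$

**Adding the losses.** Let $\mathrm{OPT}_1$ be the optimum of the sample with budget $k_1$, and let $\mathrm{OPT}'$ be that of the remainder with budget $k'$. There are three losses.

*Splitting the budget.* Suppose the sample contains $k_1+d$ of the top $k$ items. Then $\mathbb E|d|\le\sqrt{\varepsilon k}+O(1)$. Deleting $|d|$ of the top $k$ items from the overfull part makes them feasible for the split budget. On $\mathcal E_0$, we can delete items of rank above $k/2$, each worth at most $2$. Hence
$$k-\mathbb E[\mathrm{OPT}_1+\mathrm{OPT}']\le2\sqrt{\varepsilon k}+O(1).$$

*Selecting within the sample.* As in Step 3 above, $\mathbb E\,\mathrm{OPT}_1\le2\varepsilon k$. Kleinberg's algorithm loses at most $(10+o(1))\sqrt{\varepsilon k}$.

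*Selecting from the remainder.* Condition on the sample. This fixes $\psi$, $s$ and $\theta$, and leaves the other items in uniform order. Lemma 2 holds for every $|\theta|\le L$, so the dependence between $\psi$ and $\theta$ causes no difficulty. By Lemma 5, the expected loss against $\mathrm{OPT}'$ is at most
$$\sigma'\big(c_\star+O_\lambda(\varepsilon)+o(1)\big)+16\sqrt{\varepsilon k}.$$

We have $\sigma'\le\sigma$ for large $k$, and $\sqrt k\le\sigma/\sqrt{1-\lambda}$. The total loss is thus at most $\sigma(c_\star+O_\lambda(\sqrt\varepsilon)+o(1))$. Divide by $k$ and let $\varepsilon\to0$. Together with §B, this proves the formula for $C_{k,n}$.

Finally, $C_{k,n}$ is nonincreasing in $n$, since an algorithm can insert zeros at random positions. Choosing $n\ge k^2$ with $C_{k,n}\le C_k+1/k$ gives the statement about $C_k$. ∎

## D Proof of Theorem 2

**Impossibility.** In §B, take $H\sim\mathrm{Bin}(n,(k-L\sigma)/n)$. The items are then i.i.d., and $\theta_k$ converges in distribution to $N(0,1)$. Apply Lemma 4, use $\mathrm{OPT}\le k$, and let $\varepsilon\to0$.

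**Algorithm.** Tagged scores have a law without atoms. Choose $g_i$ with upper tail probability $(k-x_i\sigma)/n$, and $g_*$ with upper tail probability $(k-k^{3/4})/n$.

Let $\mu=N(0,1)$. Choose a grid policy with action law $\mu'$ that comes within $\varepsilon$ of $\rho'$, in the notation of §A. By (4), this one policy satisfies
$$\mathbb E\,\ell_\psi(a,\theta)\le\rho(\mu)+3e(\mu)+\varepsilon\qquad\text{for every profile }\psi.$$
Run Select with this policy on the whole stream.

Let $\mathcal G$ be the event that the references are accurate and that the number of items above $g_*$ lies in $[k-2k^{3/4},k]$. Chernoff bounds show that $\mathcal G$ fails with probability $o(1/k)$. This remains true uniformly after conditioning on any one item, since that changes each count by at most one.

Put $Q=\sum_i(V_i-s)^+$. We always have $\mathrm{OPT}\le ks+Q$, and on $\mathcal G$ we have $\mathrm{OPT}\ge(k-2k^{3/4})s+Q$. Conditioning on each summand of $Q$ in turn gives
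$$\mathbb E\,\mathrm{OPT}\ge(1-o(1))(ks+\mathbb EQ),\qquad \mathbb E[\mathrm{OPT};\mathcal G^c]=o(1/k)\,\mathbb E\,\mathrm{OPT}.$$

Given the multiset of tagged scores, the order is uniform, so Lemma 5 applies on $\mathcal G$. With $\theta_k=L+(H-k)/\sigma$, it yields
$$1-\frac{\mathbb E\,\mathrm{ALG}}{\mathbb E\,\mathrm{OPT}}\le\frac\sigma k\Big(\mathbb ER(\theta_k)+O_\lambda(\sqrt\varepsilon)+o(1)\Big).$$
The variable $\theta_k$ converges in distribution to $\theta\sim\mu$ and has bounded second moment. The function $R$ is continuous away from $\pm L$ and grows linearly. Hence
$$\mathbb ER(\theta_k)\le\mathbb ER(\theta)+o(1)\le\rho(\mu)+3e(\mu)+\varepsilon+2/L+o(1).$$
This estimate is uniform in $\psi$, because $R$ is affine in $\psi$ and the profiles form a polytope. Letting $\varepsilon\to0$ completes the proof. ∎

## E Proof of Theorem 3

Let $G$ denote a standard normal variable. A calibrated policy has $\mathbb E\bar a=\mathbb E\theta$, so its cost equals $\frac12\mathbb E|\theta-\bar a|$.

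**Lower bound on $c_\star$.** Let $\mu$ be uniform on $\{-1,1\}$. Calibrated actions lie in this set, so the cost is $\frac1J\sum_j\mathbb P(a_j\ne\theta)$. Given observations up to time $t$, the statistic $Z_t\sim N(\theta t,t(1-t))$ is sufficient. The least error probability is therefore $\Phi(-\sqrt{t/(1-t)})$, which decreases in $t$. Thus
$$\rho(\mu)\ge\int_0^1\Phi\Big(-\sqrt{\tfrac t{1-t}}\Big)dt=\frac12\,\mathbb E\frac{G^2}{1+G^2}=\frac12\Big(1-\frac{\Phi(-1)}{\varphi(1)}\Big)>0.172.$$

**Upper bound on $c_\star$.** Fix a profile $\psi$ and $\eta>0$. For $p\in[0,1]$, let $\alpha(p)$ minimize $\psi(y)+\eta y^2/L^2-py$ over $[-L,L]$. The function $\alpha$ is Lipschitz, and
$$\psi(\alpha(p))-\psi(\theta)\le p(\alpha(p)-\theta)+\eta\qquad\text{for all real }\theta.\tag{10}$$
For $|\theta|>L$, this uses that the outer slopes of $\psi$ are $0$ and $1$.

Let $F(t,x)=\mathbb E(x+\sqrt{1+\eta-t}\,G)^+$, which satisfies $F_t+\frac12F_{xx}=0$. Define a continuous-time control by
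$$X_t=Z_t-\int_0^ta_r\,dr,\qquad p_t=F_x(t,X_t),\qquad a_t=\alpha(p_t).$$
For each path of $Z$, this is a Lipschitz ordinary differential equation for $\int_0^ta_r\,dr$.

Fix $\theta$. The bridge has drift $-B_t/(1-t)$, so Itô's formula gives
$$\mathbb EF(1,X_1)=F(0,0)+\mathbb E\int_0^1p_t(\theta-a_t)\,dt-\int_0^1\frac{\mathbb E[p_tB_t]}{1-t}\,dt.\tag{11}$$

We claim that $\mathbb E[p_tB_t]\ge0$. For $r\le t$, write $B_r=(r/t)B_t+\beta_r$, where the process $\beta$ is independent of $B_t$. With $\beta$ fixed, increasing $B_t$ adds $cr$ to $Z_r$ for some $c>0$. The resulting change $D_r$ in $X_r$ satisfies $D_0=0$ and $D_r'\ge c-K|D_r|$, where $K$ is a Lipschitz constant. So $D_t\ge0$. Since $F_x$ is increasing in $x$, the price $p_t$ is nondecreasing in $B_t$ given $\beta$. This proves the claim.

Now $X_1^+\le F(1,X_1)$, so (10) and (11) give
$$\mathbb E\Big[\int_0^1\psi(a_t)\,dt-\psi(\theta)+\Big(\theta-\int_0^1a_t\,dt\Big)^+\Big]\le\sqrt{\frac{1+\eta}{2\pi}}+\eta.$$
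The Euler scheme with step $1/J$ is a $J$-round policy, and it converges to this control on every continuous path. Round its actions without bias. By bounded convergence and Lemma 1, letting $J\to\infty$ and then $\eta\to0$ gives $\rho(\mu)\le1/\sqrt{2\pi}+3e(\mu)$ for every $\mu$. Finally, let $\varepsilon\to0$.

**Upper bound on $\rho(N(0,1))$.** Under this prior, $Z$ is a standard Brownian motion. Take $J\ge3$, and let $a_1$ be an independent standard normal variable. Put
$$X_j=Z_{j/J}-\frac1J\sum_{i\le j}a_i,\qquad y_j=\sqrt{\operatorname{Var}X_j},\qquad a_{j+1}=X_j/y_j\quad(j\ge1).$$
Every action is standard normal, so the policy is calibrated. With $y_0=0$, we have
$$y_{j+1}^2=(y_j-1/J)^2+1/J.$$
If $y_j\le(1+1/J)/2$, then $|y_j-1/J|\le(1-1/J)/2$, and so $y_{j+1}\le(1+1/J)/2$. By induction, the cost is
$$\mathbb EX_J^+=\frac{y_J}{\sqrt{2\pi}}\le\frac{1+1/J}{2\sqrt{2\pi}}.$$
Let $J\to\infty$.

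**Lower bound on $\rho(N(0,1))$.** Put $q_t=\mathbb P(\theta>0\mid Z_r,\ r\le t)-\frac12$. The bivariate normal orthant formula gives $\mathbb Eq_t^2=\arcsin(t)/(2\pi)$, which increases in $t$. A calibrated policy has $\frac1J\sum_j\mathbb Ea_j^2=1$. By the martingale property and Cauchy–Schwarz,
$$\frac12\mathbb E|\theta-\bar a|\ge\mathbb E[q_1\theta]-\frac1J\sum_j\mathbb E[q_{(j-1)/J}\,a_j]\ge\frac1{\sqrt{2\pi}}-\Big(\int_0^1\frac{\arcsin t}{2\pi}\,dt\Big)^{1/2}.$$
The right side equals $\big(1-\sqrt{\pi/2-1}\big)/\sqrt{2\pi}>0.097$. ∎
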